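# CALMNESS AND EXACT PENALIZATION WITHOUT SPURIOUS LOCAL SOLUTIONS FOR CONVEX VECTOR SET-VALUED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a convex constrained vector set-valued problem admits a continuous penalty that creates no infeasible local solutions. The problem has finitely many objectives and satisfies boundedness and closedness assumptions, but no constraint qualification is imposed. An additive penalty of this kind exists if and only if the relaxed upper images form a path of finite length. With one objective this always holds. Calmness of the upper images with a concave modulus $\sigma$ guarantees it for two objectives exactly when $\int_0(\sigma(t)/\log(1/t))^{2/3}\,dt/t<\infty$, and for three or more exactly when $\int_0\sigma(t)\,dt/t<\infty$. For the componentwise order, a randomly shifted staircase penalty succeeds for every modulus, with probability as close to one as desired. Among penalties that are order isomorphisms at each level of violation, a remedy exists for all problems if and only if the ordering cone is simplicial. We also obtain sharp growth conditions for the Kurdyka–Łojasiewicz inequality for convex functions on $R^n$ with compact sets of minimizers.

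**Key words:** *convex vector set-valued optimization, calmness, exact penalization, spurious local solutions, Kurdyka–Łojasiewicz inequality*

**Mathematics Subject Classification:** *90C29, 90C46, 90C25*

---

## 1 Introduction

Exact penalization turns a constrained problem into a single unconstrained one. Burke [3] showed that it is equivalent to calmness for scalar problems, and vector versions were obtained in [9, 10, 17]. Huang [8] proved the equivalence for vector set-valued problems and the penalty $F(x)+r\sigma(d(G(x),-D))e$, where $\sigma$ need not be a power. These results show that solutions of the constrained problem survive penalization. They do not exclude infeasible local solutions of the penalty problem, at which a local method may stop. Results that exclude such solutions typically rely on constraint qualifications or error bounds (see, e.g., [4, 5, 12, 15]). Without these the difficulty arises even for convex problems, because $\sigma$ may need infinite slope at zero and the penalty problem then loses convexity.

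This paper settles the question for convex problems with $m$ objectives, under the boundedness and closedness assumptions of Section 2. We call a continuous penalty *completely exact* if it has no infeasible local solution. Its local solutions are then precisely the solutions of the constrained problem. Calmness is understood as calmness of the upper images (Definition 2.3). There are three main results.

1. A completely exact additive penalty exists if and only if the relaxed upper images form a path of finite length (Theorem 3.2).
2. The concave calmness moduli that force finite length are characterized for every $m$ (Theorem 4.3). The answers for $m=1$, $m=2$ and $m\ge3$ all differ. For $\sigma(t)=(\log(1/t))^{-\alpha}$ they are $\alpha>0$, $\alpha>1/2$ and $\alpha>1$.
3. For the componentwise order, every problem has a completely exact nonlinear penalty. It can be drawn at random from a family that depends only on $m$, a bound on the objectives, a calmness modulus and the allowed failure probability (Theorem 5.1). Among penalties that are order isomorphisms at each level of violation, existence for all problems characterizes the simplicial cones (Theorem 5.4).

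The closest earlier work is that of Bolte, Daniilidis, Ley and Mazet [1] on the Kurdyka–Łojasiewicz (KL) inequality (see also [2]). They characterized it by the length of the path of sublevel sets, and proved it for convex functions under a Dini growth condition. They also gave a planar convex counterexample, based on nested sets due to Torralba. Theorem 3.2 is an analogue of their characterization, and our examples are quantitative relatives of theirs. As a by-product we show that their Dini condition is sharp in dimension at least three but not in the plane, where we find the sharp condition (Corollary 4.5). To our knowledge, the results listed above and this corollary are new.

Some tools are borrowed. Nonlinear penalties for multiobjective problems appear in [10]. The smoothing in Lemma 4.1 follows an idea of Dudley [6]. Grids in objective space and shifted grids come from approximation algorithms [7, 14]. The rigidity of order isomorphisms is known [11, 13, 16].

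Section 2 fixes the setting. Section 3 proves the length criterion, Section 4 determines the admissible moduli, and Section 5 treats nonlinear penalties.

## 2 Problems, Assumptions and Notations

This section introduces the constrained problem, its penalty problems and the quantities used to compare them.

Let $X$ and $Z$ be normed spaces and let $D\subset Z$ be a closed convex cone. Let $Y=R^m$, with Euclidean norm $|\cdot|$, be ordered by a closed convex pointed cone $C$ with nonempty interior. We write $y\le y'$ for $y'-y\in C$ and fix $e\in \operatorname{int}C$. Let $F$ and $G$ be nonempty-valued maps from a set $X_1\subset X$ into $Y$ and $Z$, with $G$ compact-valued. As in [8], we study

$$\text{(CVSO)}\qquad C\text{-}\min\ F(x)\quad\text{s.t.}\quad x\in X_1,\quad G(x)\cap-D\ne\emptyset .$$

The *violation* of $x$ is $\delta(x)=\inf\{\|z+d\|:z\in G(x),\,d\in D\}$. The feasible set $X_0=\{x\in X_1:\delta(x)=0\}$ is assumed nonempty. The *relaxed upper images* and their graph are

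$$K_t=\bigcup\{F(x)+C:\ x\in X_1,\ \delta(x)\le t\},\qquad \Omega=\{(y,t):t\ge0,\ y\in K_t\}.$$

Every problem in this paper is required to satisfy the next two assumptions.

**Assumption A.** $X_1$ is closed and convex, $F$ is $C$-convex and $G$ is $D$-convex. That is, for $x,x'\in X_1$, $\theta\in[0,1]$ and $x_\theta=(1-\theta)x+\theta x'$,
$$(1-\theta)F(x)+\theta F(x')\subset F(x_\theta)+C,\qquad (1-\theta)G(x)+\theta G(x')\subset G(x_\theta)+D.$$

**Assumption B.** $F(X_1)$ is bounded, $\delta$ is bounded and lower semicontinuous on $X_1$, and $\Omega$ is closed.

Assumption B holds, for instance, when $F$ and $G$ have compact graphs. By Assumption A, given $y\in F(x)$ and $y'\in F(x')$, there is $y_\theta\in F(x_\theta)$ such that
$$y_\theta\le(1-\theta)y+\theta y',\qquad \delta(x_\theta)\le(1-\theta)\delta(x)+\theta\delta(x').\tag{2.1}$$
In particular, $\Omega$ is convex.

**Definition 2.1.** A continuous map $L:Y\times R_+\to Y$ is a *penalty map* iff

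(i) $L(y,0)=y$, and $L(y,s)\le L(y,t)$ whenever $s\le t$;

(ii) each $L(\cdot,t)$ is an order isomorphism, i.e., a bijection of $Y$ such that $y\le y'$ is equivalent to $L(y,t)\le L(y',t)$.

It is *additive* iff $L(y,t)=y+p(t)$ for some $p:R_+\to Y$.

Condition (ii) says that the penalty does not alter comparisons between points with equal violation. The associated penalty problem is
$$(PP_L)\qquad C\text{-}\min\ \{L(y,\delta(x)):y\in F(x)\}\quad\text{s.t.}\quad x\in X_1 .$$
The choice $L(y,t)=y+r\sigma(t)e$ gives the problem $(\sigma\text{-}PP_r)$ of [8]. Unlike [8], we require continuity, since a jump can leave a local infimum unattained.

**Definition 2.2.** Let $\bar x\in X_1$ and $\bar y\in F(\bar x)$.

(i) $(\bar x,\bar y)$ is a *local efficient pair* of $(PP_L)$ iff there is a neighbourhood $N$ of $\bar x$ such that
$$L(y,\delta(x))-L(\bar y,\delta(\bar x))\notin -C\setminus\{0\},\qquad\forall x\in N\cap X_1,\ y\in F(x).$$
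Replacing $-C\setminus\{0\}$ by $-\operatorname{int}C$ defines *local weakly efficient pairs*. The word "local" is dropped when $N=X$. Replacing $X_1$ by $X_0$ gives the corresponding notions for (CVSO).

(ii) $L$ is *completely exact* iff every local weakly efficient pair $(\bar x,\bar y)$ of $(PP_L)$ has $\bar x\in X_0$.

Let $C^*$ be the positive polar cone of $C$ and let $C^{*0}=\{\lambda\in C^*:\lambda(e)=1\}$. Fix $\lambda_0\in C^{*0}\cap\operatorname{int}C^*$. There is $c_0>0$ such that
$$y\le c_0|y|e\quad(y\in Y),\qquad |y|\le c_0\lambda_0(y)\quad(y\in C).\tag{2.2}$$
For $\lambda\in C^{*0}$, put $H(\lambda,t)=\inf\lambda(K_t)$. This function is concave and Lipschitz in $\lambda$, and convex and nonincreasing in $t$. For $0\le s\le t$, define
$$\Delta(s,t):=\min\{\varepsilon\ge0:K_t+\varepsilon e\subset K_s\}=\max_{\lambda\in C^{*0}}\,[H(\lambda,s)-H(\lambda,t)].\tag{2.3}$$
The equality follows from the separation theorem. The number $\Delta(s,t)$ is the Hausdorff distance between $K_s$ and $K_t$ in the norm whose unit ball is the order interval $[-e,e]$. Set
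$$\omega(t)=\Delta(0,t),\qquad h_j=\Delta(2^{-j-1},2^{-j})\quad(j\in\mathbb Z),$$
and define the *length*
$$\ell=\sup\Big\{\sum_{i=1}^k\Delta(t_{i-1},t_i):0\le t_0<\dots<t_k\le1\Big\}.$$
The convexity of $H(\lambda,\cdot)$ gives
$$\Delta(s,t)\le2^{j+1}h_j\,(t-s)\qquad\text{whenever }2^{-j}\le s\le t.\tag{2.4}$$

**Definition 2.3.** A *modulus* is a continuous, concave, nondecreasing function $\sigma:R_+\to R_+$ that vanishes exactly at $0$. (CVSO) is *uniformly $\sigma$-calm* iff there is $M>0$ with $\omega(t)\le M\sigma(t)$ for all $t\in[0,1]$.

**Remark 2.4.** (i) If $G(x)\cap(z-D)\neq\emptyset$, then $\delta(x)\le\|z\|$. Hence Definition 2.3 implies all three types of uniform $\sigma$-calmness in [8, Definition 2.4]. It differs from them by testing the whole boundary of $K_0$.

(ii) Every problem satisfies $\omega\le\sigma$ for some modulus $\sigma$. Indeed, if $y_n\in F(x_n)$ and $\delta(x_n)\to0$, then $(y_n)$ is bounded and its cluster points lie in $K_0$. Thus $\omega(t)\to0$ as $t\to0$, and we may take $\sigma(t)$ to be $t$ plus the least concave majorant of $\omega$.

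## 3 Equivalence between Complete Exactness and Finite Length

In this section, we characterize the problems that have a completely exact additive penalty map. The first lemma applies to all penalty maps.

**Lemma 3.1.** *Let $L$ be a penalty map and put $A_t=L(K_t,t)$.*

(i) *If $s<t$ and $A_t\not\subset A_s$, then $(PP_L)$ has a local efficient pair $(\bar x,\bar y)$ with $\delta(\bar x)>s$ and $L(\bar y,\delta(\bar x))\notin A_s$.*

(ii) *If $L$ is completely exact, then $A_t\subset A_s$ for $0\le s\le t$. Moreover, the local (weakly) efficient pairs of $(PP_L)$, its (weakly) efficient pairs and the (weakly) efficient pairs of (CVSO) coincide.*

*Proof.* (i) Take $b\in A_t\setminus A_s$. Since $L(\cdot,s)$ is an order isomorphism, $A_s+C=A_s$. Consequently,
$$y\in F(x),\quad u\ge s,\quad L(y,u)\le b\quad\Longrightarrow\quad\delta(x)>s.\tag{3.1}$$
Indeed, otherwise $y\in K_s$ and $L(y,s)\le b$, which gives $b\in A_s$.

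Let $\Omega_0$ be the closure of $\{(y,\delta(x)):x\in X_1,\,y\in F(x)\}$. It is a compact subset of $\Omega$. Consider the compact set
$$S=\{(y,u)\in\Omega_0:\ u\ge s,\ L(y,u)\le b\}.$$
As $b\in A_t$, there are $x$ and $y\in F(x)$ with $\delta(x)\le t$ and $L(y,t)\le b$. By (3.1), $(y,\delta(x))\in S$, so $S$ is nonempty.

Let $(y^*,u^*)$ minimize $\lambda_0\circ L$ over $S$. Choose $\bar x$ and $\bar y\in F(\bar x)$ with $\bar y\le y^*$ and $\delta(\bar x)\le u^*$. By (3.1), $\delta(\bar x)>s$. Hence $(\bar y,\delta(\bar x))$ belongs to $S$ and is also a minimizer. Its image under $L$ is at most $b$, so it is not in $A_s$.

The set $\{\delta>s\}$ is a neighbourhood of $\bar x$ in $X_1$. Suppose that a point $x$ of this set and some $y\in F(x)$ satisfy $L(y,\delta(x))-L(\bar y,\delta(\bar x))\in-C\setminus\{0\}$. Then $(y,\delta(x))$ lies in $S$ and has a smaller value of $\lambda_0\circ L$, a contradiction.

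(ii) The inclusion follows from (i). A local (weakly) efficient pair of $(PP_L)$ is feasible, so it is a local (weakly) efficient pair of (CVSO). By (2.1), it is a (weakly) efficient pair of (CVSO).

Conversely, every penalized value $L(y,\delta(x))$ lies in $A_{\delta(x)}\subset A_0=F(X_0)+C$. If it dominates a point, in either sense, then so does some element of $F(X_0)$. Hence (weakly) efficient pairs of (CVSO) are (weakly) efficient for $(PP_L)$. □

**Theorem 3.2.** *Under Assumptions A and B, the following statements are equivalent.*

(i) *For some additive penalty map $L$, every local efficient pair of $(PP_L)$ is feasible;*

(ii) $\ell<\infty$;

(iii) $\sum_{j\ge0}h_j<\infty$;

(iv) *there is a modulus $\tau$ such that $L(y,t)=y+r\tau(t)e$ is completely exact whenever $r\ge1$.*

*Proof.* (i)⇒(ii) Write $L(y,t)=y+p(t)$. Lemma 3.1(i) gives $K_t+p(t)-p(s)\subset K_s$ for $s\le t$. By (2.2),
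$$\Delta(s,t)\le c_0|p(t)-p(s)|\le c_0^2\,\lambda_0(p(t)-p(s)).\tag{3.2}$$
Summing over a partition yields $\ell\le c_0^2\lambda_0(p(1))$.

(ii)⇒(iii) and (iv)⇒(i) are immediate.

(iii)⇒(iv) Let $\rho=1+2^{j+1}h_j$ on $(2^{-j},2^{-j+1}]$, $j\in\mathbb Z$. The function $\rho$ is nonincreasing by (2.4) and integrable near $0$ by (iii). Hence $\tau(t)=\int_0^t\rho$ is a modulus.

Let $\bar y\in F(\bar x)$ with $t=\delta(\bar x)>0$, and take $s=2^{-j}$ with $s<t\le2s$. By (2.4), there are $x'$ and $y'\in F(x')$ such that
$$\delta(x')\le s,\qquad y'\le\bar y+(\rho(t)-1)(t-s)e.$$
Apply (2.1) to $(\bar x,\bar y)$ and $(x',y')$. Since $\tau$ has slope $\rho(t)$ on $[s,t]$ and $r\geq 1$,
$$y_\theta+r\tau(\delta(x_\theta))e\le\bar y+r\tau(t)e-\theta(t-s)e,\qquad\theta\in(0,1].$$
As $x_\theta\to\bar x$ when $\theta\to0$, the pair $(\bar x,\bar y)$ is not a local weakly efficient pair. □

**Remark 3.3.** When $\ell=\infty$, the infeasible local solutions cannot be avoided by keeping the violation small. Let $\tau\ge2\omega$ be a modulus and $L(y,t)=y+\tau(t)e$. Since $\sum h_j=\infty$, there are arbitrarily large $j$ with $h_j>\tau(2^{-j})-\tau(2^{-j-1})$.

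For $s=2^{-j-1}$, Lemma 3.1(i) gives a local efficient pair with violation $\bar t>s$ and $\bar y+(\tau(\bar t)-\tau(s))e\notin K_s$. Thus $\tau(\bar t)-\tau(s)<\omega(\bar t)\le\tau(\bar t)/2$. It follows that $\bar t\to0$ as $j\to\infty$.

## 4 Necessary and Sufficient Conditions on the Calmness Modulus

In this section, we find all moduli $\sigma$ for which uniform $\sigma$-calmness forces finite length. The two relevant conditions are
$$\int_0^{1/2}\Big(\frac{\sigma(t)}{\log(1/t)}\Big)^{2/3}\frac{dt}{t}<\infty\tag{4.1}$$
and
$$\int_0^{1/2}\sigma(t)\,\frac{dt}t<\infty.\tag{4.2}$$
Put $s_n=\sigma(2^{-2^{n+1}})$. Monotonicity and Cauchy condensation show that
$$(4.1)\iff\sum_n2^{n/3}s_n^{2/3}<\infty,\qquad(4.2)\iff\sum_{j\ge 0}\sigma(2^{-j})<\infty\iff\sum_n2^ns_n<\infty.\tag{4.3}$$

We begin with an estimate for two objectives.

**Lemma 4.1.** *Let $m=2$. There is $c>0$ such that $\sum_{j\ge J}h_j^{3/2}\le c\,\omega(2^{-J})$ for all large $J$.*

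*Proof.* Parametrize the segment $C^{*0}$ affinely as $\{\mu_a:a\in[0,1]\}$, and put $f_t(a)=-H(\mu_a,t)$. Since $F(X_1)$ is bounded, $f_t$ is a supremum of affine functions with slopes in a fixed interval $[-B,B]$. Its Moreau envelope
$$g_t(b)=\min_{a\in[0,1]}\big[f_t(a)+\tfrac12(a-b)^2\big],\qquad b\in R,$$
has a nondecreasing $1$-Lipschitz derivative.

Let $s<t$ and $\varphi=g_t-g_s$. Then $\varphi'$ is $1$-Lipschitz, and $0\le\varphi\le\Delta(s,t)$ by (2.3). Choose $a$ with $f_t(a)-f_s(a)=\Delta(s,t)$, and a subgradient $\zeta\in[-B,B]$ of $f_t$ at $a$. At $b=a+\zeta$ we have
$$g_t(b)=f_t(a)+\tfrac12\zeta^2,\qquad g_s(b)\le f_s(a)+\tfrac12\zeta^2 .$$
So $\varphi$ attains its maximum $\Delta(s,t)$ at $b$, and $\varphi(b+u)\ge\Delta(s,t)-u^2/2$ for all $u$. If $\Delta(s,t)\le1$, integration over $|u|\le\Delta(s,t)^{1/2}$ gives
$$\int_I(g_t-g_s)\ge\Delta(s,t)^{3/2},\qquad I=[-B-1,B+2].$$
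When $\omega(2^{-J})\le1$, we sum these inequalities over the dyadic intervals and obtain
$$\sum_{j\ge J}h_j^{3/2}\le\int_I(g_{2^{-J}}-g_0)\le(2B+3)\,\omega(2^{-J}).\qquad\square$$

The next lemma reduces the construction of counterexamples to a packing problem.

**Lemma 4.2.** *Let $m\ge2$, let $\sigma$ be a modulus and let $\mathcal J$ be a set of positive integers. Suppose that points $u_j\in[0,1]^{m-1}$ and numbers $\varepsilon_j,c_j$ $(j\in\mathcal J)$ satisfy $\sum c_j=\infty$ and*
$$0\le c_j\le\varepsilon_j\le\sigma(2^{-j}),\qquad \varepsilon_i-|u_i-u_j|^2\le\varepsilon_j-c_j\quad(i>j).\tag{4.4}$$
*Then there is a compact convex set $Q\subset Y\times R_+$ such that the problem*
$$C\text{-}\min\ y\quad\text{s.t.}\quad(y,t)\in Q,\quad t\le0\tag{4.5}$$
*has infinite length. Moreover, for each $(y,t)\in Q$ there is $\varepsilon\in[0,\sigma(t)]$ with $(y+\varepsilon e,0)\in Q$. In particular, $\omega\le\sigma$.*

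*Proof.* Choose linear coordinates $(u,s)\in R^{m-1}\times R$ on $Y$ such that $e=(0,1)$ and $\lambda_0(u,s)=s$. Since $\lambda_0\in\operatorname{int}C^*$, we can scale the $u$-coordinates so that
$$\lambda_a(u,s):=s-2\langle a,u\rangle$$
belongs to $C^{*0}$ for every $a\in[0,1]^{m-1}$. With $\gamma(u)=(u,|u|^2)$,
$$\lambda_a(\gamma(u)-\varepsilon e)=|u-a|^2-\varepsilon-|a|^2.\tag{4.6}$$
Let $Q$ be the convex hull of the compact set of generators
$$(\gamma(u),0)\quad(u\in[0,1]^{m-1}),\qquad P_j=(\gamma(u_j)-\varepsilon_je,\,2^{-j})\quad(j\in\mathcal J).$$
In (4.5) we take $X_1=Q$, $F(y,t)=\{y\}$, $G(y,t)=\{t\}$ and $D=R_+$. Assumptions A and B hold, and $\delta(y,t)=t$.

Write $(y,t)\in Q$ as a convex combination of generators, with weight $\pi_j$ on $P_j$. For $\varepsilon=\sum\pi_j\varepsilon_j$ we have $(y+\varepsilon e,0)\in Q$. By concavity, $\varepsilon\le\sum\pi_j\sigma(2^{-j})\le\sigma(t)$.

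Now fix $j\in\mathcal J$, and let $(y,t)$ minimize $\lambda_{u_j}(y)$ over the points of $Q$ with $t\le2^{-j-1}$. In a representation of $(y,t)$, the generators $P_i$ with $i\le j$ have total weight at most $1/2$. By (4.4) and (4.6), the value of $\lambda_{u_j}$ at every other generator exceeds its value at $P_j$ by at least $c_j$.

Replace all those other generators by $P_j$. This lowers $\lambda_{u_j}(y)$ by at least $c_j/2$, and the new violation is at most $2^{-j-1}+2^{-j}\le 2^{-j+1}$. Therefore
$$h_j+h_{j-1}\ge\Delta(2^{-j-1},2^{-j+1})\ge c_j/2,$$
and $\sum h_j=\infty$. □

**Theorem 4.3.** *Fix $(Y,C)$ with $\dim Y=m$, and let $\sigma$ be a modulus. The following statements are equivalent.*

(i) *Every uniformly $\sigma$-calm problem satisfying Assumptions A and B has a completely exact additive penalty map;*

(ii) *$m=1$, or $m=2$ and (4.1) holds, or $m\ge3$ and (4.2) holds.*

*If (ii) fails, there is a problem of the form (4.5), with $\omega\le\sigma$, for which every additive penalty map produces an infeasible local efficient pair.*

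*Proof.* (ii)⇒(i) We apply Theorem 3.2. If $m=1$, then $C^{*0}$ is a singleton and $\ell=\omega(1)<\infty$. If $m\ge3$, then $h_j\le\omega(2^{-j})\le M\sigma(2^{-j})$, which is summable by (4.3). If $m=2$, Hölder's inequality and Lemma 4.1 give, for large $n$,
$$\sum_{2^{n+1}\le j<2^{n+2}}h_j\le2^{(n+1)/3}\Big(\sum_{j\ge2^{n+1}}h_j^{3/2}\Big)^{2/3}\le2^{(n+1)/3}(cMs_n)^{2/3}.$$
The right-hand side is summable by (4.3).

(i)⇒(ii) Suppose that (ii) fails. By Theorem 3.2, it suffices to construct the data of Lemma 4.2. This also proves the last assertion.

Put $d_n=s_n-s_{n+1}$, so that $s_n=\sum_{k\ge n}d_k$. We work in the blocks $2^n\le j<2^{n+1}$, on which $s_n\le\sigma(2^{-j})$. In each block we shall have
$$s_{n+1}\le\varepsilon_j-c_j\le\varepsilon_j\le s_n.\tag{4.7}$$
This gives the first part of (4.4). It also gives the second part when $i$ and $j$ lie in different blocks.

*Case $m\ge3$.* Here $\sum2^ns_n=\infty$, and interchanging sums shows that $\sum2^nd_n=\infty$. Take the $2^n$ points $u_j$ of the $n$th block to be distinct points of the grid with mesh $2^{-\lceil n/2\rceil}$ in $[0,1]^2\times\{0\}$. Their squared distances are at least $2^{-n-1}$. Put
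$$\varepsilon_j=s_n,\qquad c_j=\min\{d_n,2^{-n-1}\}.$$
Then (4.7) and (4.4) hold, and $\sum_jc_j=\sum_n\min\{2^nd_n,1/2\}=\infty$.

*Case $m=2$.* Here $\sum2^{n/3}s_n^{2/3}=\infty$. Since $s_n^{2/3}\le\sum_{k\ge n}d_k^{2/3}$, interchanging sums gives $\sum2^{n/3}d_n^{2/3}=\infty$. The terms with $d_n<4^{-n}$ have a finite sum, and $d_n\to0$. So the series still diverges over those $n$ with $4^{-n}\le d_n\le1$, and we use only these blocks. For such $n$, let
$$N=\big\lfloor(2^n/d_n)^{1/3}\big\rfloor,\qquad N'=\lfloor2^n/N\rfloor,\qquad \kappa=d_nN2^{-n}.$$
Then
$$1\le N\le2^n,\qquad2^{n-1}\le NN'\le2^n,\qquad N'\kappa\le d_n,\qquad \kappa\le N^{-2}.$$
For $j=2^n+kN+l$ with $0\le k<N'$ and $0\le l<N$, put
$$u_j=l/N,\qquad\varepsilon_j=s_n-k\kappa,\qquad c_j=\kappa .$$
Then (4.7) holds. Let $i>j$ lie in the same block. If they have the same $k$, then $\varepsilon_i=\varepsilon_j$ and $|u_i-u_j|^2\ge N^{-2}\ge \kappa$. Otherwise $\varepsilon_i\le\varepsilon_j-\kappa$. This proves (4.4). The block contributes
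$$NN'\kappa\ge\tfrac12d_nN\ge\tfrac14\,2^{n/3}d_n^{2/3}$$
to $\sum c_j$, so this series diverges. □

**Example 4.4.** Let $\sigma$ be a modulus equal to $(\log(1/t))^{-\alpha}$ near $0$. Then (4.1) holds iff $\alpha>1/2$, and (4.2) holds iff $\alpha>1$.

For $\alpha=1/2$ and $C=R^2_+$, Theorem 4.3 gives a problem with two linear objectives and one linear constraint on a compact convex subset of $R^3$. Since $\omega\le\sigma$, the global solutions of $(\sigma\text{-}PP_r)$ are exactly those of the constrained problem for every $r>1$. Nevertheless, by Remark 3.3, for every $r\ge2$ it has infeasible local efficient pairs with arbitrarily small violation. No other additive penalty map is completely exact either.

We turn to the KL inequality. Let $f:R^n\to R$ be convex with $\min f=0$. We say that $f$ *satisfies the KL inequality* iff there are $t_0>0$ and $\varphi\in C[0,t_0)\cap C^1(0,t_0)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
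$$\varphi'(f(x))\,|\zeta|\ge1\qquad\text{whenever }0<f(x)<t_0\text{ and }\zeta\in\partial f(x).$$

**Corollary 4.5.** *Let $n\ge2$ and let $\sigma$ be a modulus. The following statements are equivalent.*

(i) *The KL inequality holds for every convex $f:R^n\to R$ with $\min f=0$ whose set $S$ of minimizers is compact and which satisfies $d(x,S)\le M\sigma(f(x))$ on $\{f\le1\}$ for some $M$;*

(ii) *$n=2$ and (4.1) holds, or $n\ge3$ and (4.2) holds.*

*Proof.* The sets $S_t=\{f\le t\}$ are compact. For a unit vector $\lambda$, the function $\psi(\lambda,t)=\max_{x\in S_t}\langle\lambda,x\rangle$ is concave in $t$. The Hausdorff distance between consecutive dyadic sublevel sets is
$$k_j=\max_{|\lambda|=1}[\psi(\lambda,2^{-j})-\psi(\lambda,2^{-j-1})].$$
We first check that the KL inequality is equivalent to $\sum_{j\ge0} k_j<\infty$ (compare [1]).

Let $f(x)=t>0$ and $\zeta\in\partial f(x)$. By the subgradient inequality, $1/|\zeta|$ is a supergradient of $\psi(\zeta/|\zeta|,\cdot)$ at $t$. Hence $1/|\zeta|\le2^{j+1}k_j$ when $t\in[2^{-j},2^{-j+1})$. If $\sum k_j<\infty$, this step function has a positive, continuous, integrable majorant on $(0,1)$, which serves as $\varphi'$.

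Conversely, let the KL inequality hold and let $x$ attain $\psi(\lambda,t)$, where $0<t<t_0$. Then $f(x)=t$. Slater's condition holds for $S_t$, so $\lambda=\zeta/|\zeta|$ for some $\zeta\in\partial f(x)$. Thus $\psi(\lambda,\cdot)$ has a supergradient at $t$ not exceeding $\varphi'(t)$. Integration gives $k_j\le\varphi(2^{-j})-\varphi(2^{-j-1})$ for large $j$.

(ii)⇒(i) Take $X_1=S_1$, $F(x)=\{x\}$, $G(x)=\{f(x)\}$ and $D=R_+$, and let $C$ be any of the $2^n$ orthants. Each of these problems is uniformly $\sigma$-calm, so $\sum h_j<\infty$ by Theorems 4.3 and 3.2. The polar cones of the orthants cover $R^n$. Hence (2.3) gives $\sum k_j<\infty$.

(i)⇒(ii) If (ii) fails, take $Q$ from Theorem 4.3 with $m=n$, and define the convex function
$$f(x)=\min\{t+|x-y|:(y,t)\in Q\}.$$
Let $Q_t=\{y:(y,t')\in Q\text{ for some }t'\le t\}$. Then $Q_t\subset S_t$, and every point of $S_t$ is within distance $t$ of $Q_t$. By Lemma 4.2 and the concavity of $\sigma$,
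$$d(x,S)\le|e|\,\sigma(f(x))+f(x)\le\big(|e|+1/\sigma(1)\big)\sigma(f(x))\qquad\text{on }\{f\le1\}.$$
By (2.2), $h_j\le c_0(k_j+2^{-j-1})$. Hence $\sum k_j=\infty$, and the KL inequality fails. □

In particular, growth of the form $f(x)\ge\exp(-c\,d(x,S)^{-\beta})$ near $S$, for some $c>0$, guarantees the KL inequality exactly for $\beta<2$ in the plane, and exactly for $\beta<1$ in higher dimensions.

## 5 Existence of Completely Exact Nonlinear Penalties

In this section, we show that infinite length can always be overcome when the ordering cone is simplicial, and only then.

The idea is to round each objective upwards to a grid that becomes finer as the violation decreases. If no grid point lies just below the boundary of $K_0$, rounding hides all the gain that a small violation can produce. A randomly shifted grid has this property with high probability.

**Theorem 5.1.** *Let $C=R^m_+$ and $e=(1,\dots,1)$. Let $B>0$, $\eta\in(0,1)$ and a modulus $\sigma$ be given. There are penalty maps*
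$$L^a(y,t)=\big(L^a_1(y_1,t),\dots,L^a_m(y_m,t)\big),\qquad a\in[0,1)^m,$$
*depending only on $m,B,\eta$ and $\sigma$, with the following property. For every problem that satisfies Assumptions A and B, $F(X_1)\subset[-B,B]^m$ and $\omega\le\sigma$ on $[0,1]$, the map $L^a$ is completely exact for all $a$ outside a set of Lebesgue measure at most $\eta$.*

*Proof.* *Step 1: construction.* For $k\ge1$, put
$$\beta_k=\frac{\eta\,2^{-k}\,2^{-(k+1)m}}{2m(2B+2)^{m-1}} .$$
These numbers decrease, and $\beta_k<2^{-k-1}$. Choose $1\ge t_1>t_2>\cdots$ with $t_k\to0$ and $\sigma(t_k)\le\beta_k$.

Define $q_k:R\to R$ as follows. For each integer $n$, it rises affinely from $n2^{-k}$ to $(n+1)2^{-k}$ on $[n2^{-k},n2^{-k}+\beta_k]$, and it is constant on $[n2^{-k}+\beta_k,(n+1)2^{-k}]$. Then $q_k$ is continuous and nondecreasing, and $s\le q_k(s)\le s+2^{-k}$. Put
$$\Phi(s,0)=s,\qquad\Phi(s,t_k)=q_k(s)+2^{-k}.$$
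Extend $\Phi(s,\cdot)$ affinely to each $[t_{k+1},t_k]$ and as a constant to $[t_1,\infty)$. Since
$$s\le\Phi(s,t_{k+1})\le s+2^{-k}\le\Phi(s,t_k)\le s+2^{-k+1},$$
the function $\Phi$ is continuous and nondecreasing in both variables. With $M=3+2B+2B/(\beta_1t_1)$, define
$$L^a_i(s,t)=a_i+\Phi(s-a_i,t)+t\,(M+\arctan s).\tag{5.1}$$
Each $L^a_i(\cdot,t)$ is an increasing homeomorphism of $R$, and $L_i^a$ is nondecreasing in $t$. Thus $L^a$ is a penalty map.

*Step 2: choice of the shift.* Fix a problem as in the statement, and let
$$E_k=\{b\in[-B-1,B+1]^m:\ b\notin K_0,\ b+2\beta_ke\in K_0\}.$$
On any line $\{w+se:s\in R\}$, the set $E_k$ occupies an $s$-interval of length at most $2\beta_k$. Each such line that meets the cube enters it through one of its $m$ lower faces. Hence $\operatorname{vol}E_k\le2\beta_k\,m(2B+2)^{m-1}$.

For $a$ uniformly distributed in $[0,1)^m$, the expected number of points of $a+2^{-k-1}\mathbb Z^m$ in $E_k$ is $2^{(k+1)m}\operatorname{vol}E_k\le\eta2^{-k}$. Therefore, outside a set of measure at most $\eta$,
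$$(a+2^{-k-1}\mathbb Z^m)\cap E_k=\emptyset\qquad\text{for all }k\ge1.\tag{5.2}$$
Fix such an $a$, and let $\bar y\in F(\bar x)$ with $t=\delta(\bar x)>0$. We show that $(\bar x,\bar y)$ is not a local weakly efficient pair.

*Step 3: the case $t_{k+1}<t\le t_k$.* Let $g_i$ be the largest element of $a_i+2^{-k-1}\mathbb Z$ not exceeding $\bar y_i$. Define
$$(y_i^+,b_i)=\begin{cases}(\bar y_i,\ g_i)&\text{if }\bar y_i-g_i\le\beta_k,\\ (g_i+2^{-k-1},\ g_i+2^{-k-1})&\text{otherwise.}\end{cases}$$
In the second case, both $q_k$ and $q_{k+1}$ are constant on $[\bar y_i-a_i,\,y_i^+-a_i]$. So in both cases
$$\Phi(y^+_i-a_i,t)=\Phi(\bar y_i-a_i,t).\tag{5.3}$$
Moreover, $\bar y\le y^+\le\bar y+e$ and $b\le y^+\le b+\beta_ke$. The point $b$ lies in $a+2^{-k-1}\mathbb Z^m$ and in $[-B-1,B+1]^m$.

Since $\omega(t)\le\beta_k$, we have $\bar y+\beta_ke\in K_0$, and hence $b+2\beta_ke\in K_0$. By (5.2), $b\in K_0$. Thus there are $x'\in X_0$ and $y'\in F(x')$ with $y'\le y^+$. Applying (2.1) to $(\bar x,\bar y)$ and $(x',y')$ gives
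$$y_\theta\le y^+,\qquad y_\theta\le\bar y+\theta e,\qquad\delta(x_\theta)\le(1-\theta)t.$$
Put $M_i=M+\arctan\bar y_i>1$. By (5.3) and the monotonicity of $\Phi$, for every $i$ and every $\theta\in(0,1]$,
$$L_i^a(y_{\theta,i},\delta(x_\theta))-L^a_i(\bar y_i,t)\le(1-\theta)t(M_i+\theta)-tM_i\le\theta t(1-M_i)<0 .$$

*Step 4: the case $t>t_1$.* Apply (2.1) with any $x'\in X_0$ and $y'\in F(x')$. Then $y_\theta\le\bar y+2B\theta e$ and $\delta(x_\theta)\le(1-\theta)t$. The function $\Phi(\cdot,t)$ is $\beta_1^{-1}$-Lipschitz. Hence, by the choice of $M$,
$$L_i^a(y_{\theta,i},\delta(x_\theta))-L^a_i(\bar y_i,t)\le\theta\Big[\frac{2B}{\beta_1}-t(M-2-2B)\Big]<0 .$$

In both cases all penalized objectives are strictly smaller at $(x_\theta,y_\theta)$, and $x_\theta\to\bar x$ as $\theta\to0$. □

The random shift cannot be dispensed with.

**Proposition 5.2.** *If $\sigma$ violates (4.2), then no single penalty map is completely exact for all the problems in Theorem 5.1.*

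*Proof.* Suppose that $L$ is such a map. Let $0\le c\le B/2$, and let $t>0$ satisfy $\sigma(t)\le B/2$. Take $X_1=[0,t]$, $G(x)=\{x\}$, $D=R_+$ and
$$F(x)=\{(c+\sigma(t)(1-x/t))e\}.$$
This problem has $\omega\le\sigma$ by concavity. Lemma 3.1(ii) yields
$$L(ce,t)\ge L\big((c+\sigma(t)/2)e,\ t/2\big).$$
Start from $c=0$ and $t=2^{-J}$ with $J$ large, and iterate. Since $\sum\sigma(2^{-j})=\infty$, the value of $c$ eventually exceeds $B/2$. Hence $L(0,2^{-J})\ge(B/2)e$ for all large $J$. This contradicts continuity and $L(0,0)=0$. □

For the converse of Theorem 5.1, we need the structure of order isomorphisms. The cone $C$ is *simplicial* iff it is generated by a basis of $Y$. A nonzero $r\in C$ is *extreme* iff $0\le y\le r$ implies that $y$ is a multiple of $r$. An extreme vector is *engaged* iff it is a linear combination of extreme vectors not proportional to it.

Let $U$ be the span of the engaged vectors, and let $r_1,\dots,r_k$ represent the other extreme rays. Each $r_i$ lies outside the span of the remaining extreme rays, and $C$ is generated by its extreme vectors. Hence
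$$Y=U\oplus Rr_1\oplus\dots\oplus Rr_k,\qquad C=(C\cap U)+R_+r_1+\dots+R_+r_k.\tag{5.4}$$
The associated projection $P:Y\to U$ preserves the order. Applying $P$ shows that each engaged vector is a combination of *engaged* vectors not proportional to it.

If $C$ is not simplicial, then $U\neq\{0\}$. In that case $\dim U\ge3$, because the extreme rays of a pointed cone of dimension at most two are linearly independent.

The following lemma is essentially known [11, 13]. We include its proof for completeness.

**Lemma 5.3.** *Let $f$ be a continuous order isomorphism of $Y$. There is a linear order isomorphism $\Lambda$ of $U$ such that $f(u)=f(0)+\Lambda u$ for all $u\in U$.*

*Proof.* For $r\in C\setminus\{0\}$, the order interval $[0,r]$ is totally ordered iff $r$ is extreme. Indeed, suppose that it is totally ordered and $y\in[0,r]$. The closed sets $\{\alpha:\alpha r\le y\}$ and $\{\alpha:y\le\alpha r\}$ cover $[0,1]$ and both meet it. So they intersect, and $y$ is a multiple of $r$. The converse is clear. Applying this to $f$ and $f^{-1}$, we see that $f$ maps each line with extreme direction increasingly onto another such line.

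Let $r,r'$ be non-proportional extreme vectors, $x\in Y$ and $\beta\ne0$. For $j=0,1,2$, the points
$$z_j(\alpha)=f(x+j\beta r'+\alpha r),\qquad\alpha\in R,$$
form three disjoint lines with extreme directions $v_j$. The point $z_1(\alpha)$ lies on the segment between $z_0(\alpha)$ and $z_2(\alpha)$. Letting $\alpha\to+\infty$, we see that $v_1$ lies in the cone generated by $v_0$ and $v_2$. Being extreme, it is proportional to one of them.

Two of the three lines are therefore parallel. The third lies in their plane and meets neither, so it is parallel to them. Exchanging the roles of $r$ and $r'$, we conclude that $f$ maps the vertices of a parallelogram with sides along $r,r'$ to the vertices of a parallelogram:
$$f(x+\beta r'+\alpha r)-f(x+\beta r')=f(x+\alpha r)-f(x).$$

If $r$ is engaged, the admissible vectors $r'$ span $Y$, so $f(x+\alpha r)-f(x)$ does not depend on $x$. Hence $\Lambda u:=f(x+u)-f(x)$ does not depend on $x$ for any $u\in U$. The map $\Lambda$ is additive and continuous, so it is linear. It is injective and sends extreme vectors in $U$ to extreme vectors. It therefore sends engaged vectors to engaged vectors, and $\Lambda U=U$. Finally, $u\ge0$ iff $\Lambda u\ge0$. □

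**Theorem 5.4.** *Fix $(Y,C)$. The following statements are equivalent.*

(i) *$C$ is simplicial;*

(ii) *every problem satisfying Assumptions A and B has a completely exact penalty map.*

*If $C$ is not simplicial and $\sigma$ is a modulus, then all uniformly $\sigma$-calm problems satisfying these assumptions have completely exact penalty maps if and only if (4.2) holds.*

*Proof.* (i)⇒(ii) After a linear change of coordinates, $C=R^m_+$ and $e=(1,\dots,1)$. Now apply Remark 2.4(ii) and Theorem 5.1.

It remains to prove the last assertion, which contains (ii)⇒(i). Let $C$ be nonsimplicial, so that $m\ge\dim U\ge3$. Condition (4.2) is sufficient by Theorem 4.3.

Suppose that (4.2) fails. Apply Theorem 4.3 in the space $U$, with the cone $C\cap U$ and its interior point $Pe$. We obtain a problem of the form (4.5) with $F(X_1)\subset U$, $\omega\le\sigma$ and $\ell=\infty$. By (5.4), for $u\in U$ and $\varepsilon\ge0$ we have $u+\varepsilon e\in C$ iff $u+\varepsilon Pe\in C\cap U$. Hence $\Delta$ is unchanged when this problem is regarded as a problem in $(Y,C)$.

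Assume that it has a completely exact penalty map $L$. By Lemma 5.3,
$$L(y,t)=L(0,t)+\Lambda_ty\qquad(y\in U),$$
where $\Lambda_t$ is a linear order isomorphism of $U$. It depends continuously on $t$, so the inverses $\Lambda_t^{-1}$ are uniformly bounded for $t\in[0,1]$.

Choose $y^1,\dots,y^N\in U$ whose convex hull contains $F(X_1)$, and put $p(t)=\sum_i(L(y^i,t)-y^i)$. This function is nondecreasing. For $s\le t$, the map $L(\cdot,t)-L(\cdot,s)$ is affine on $U$ and takes values in $C$. Therefore
$$L(y,t)-L(y,s)\le p(t)-p(s)\qquad(y\in F(X_1)).\tag{5.5}$$

Let $0\le s\le t\le1$ and $y\in F(x)$ with $\delta(x)\le t$. By Lemma 3.1(ii), there are $x'$ and $y'\in F(x')$ with $\delta(x')\le s$ and $L(y',s)\le L(y,t)$. Together with (5.5), this gives $\Lambda_s(y'-y)\le p(t)-p(s)$. Applying $P$, then $\Lambda_s^{-1}$, and then (2.2), we get
$$y'-y\le\Lambda_s^{-1}P\big(p(t)-p(s)\big)\le c\,|p(t)-p(s)|\,e,$$
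where $c$ does not depend on $s$, $t$ or $y$. Thus $\Delta(s,t)\le c\,|p(t)-p(s)|$. As in (3.2), it follows that $\ell<\infty$, a contradiction. □
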